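# The detection boundary for the structural dimension of the central mean subspace with missing multivariate response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how weak a direction of the central mean subspace can be if the structural dimension $d$ is still to be selected consistently. The numbers of covariates and responses are fixed. The covariates are bounded but otherwise have an arbitrary law, the responses are missing at random with arbitrary selection probabilities, the errors are sub-Gaussian, and the links have $s$ bounded derivatives. For every integer $s\ge1$ and every $d\ge1$, the boundary is $n^{-\gamma+o(1)}$, where $\gamma=2s/(4s+d)$ if $d\le4s$ and $\gamma=s(2s+d-1)/\{(d-1)(2s+d)\}$ if $d>4s$. When $d$ is smaller than both $4s$ and the number of covariates, its exact order is $(\sqrt{\ln n}/n)^{\gamma}$, and a BIC-type criterion attains it. When $d\le2s$, a rule that needs only an upper bound on $s$ attains this order within a factor $\ln n$.

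*Keywords:* Central mean subspace; Minimax testing; Missing data; Multivariate response; Structural dimension

## 1. Introduction

Let $\mathbf y=(Y_1,\ldots,Y_q)^\top$ be a response and $\mathbf x=(X_1,\ldots,X_p)^\top$ a covariate vector. The central mean subspace of Cook and Li [6] is the smallest space $\mathrm{span}(\boldsymbol\beta)$ for which $E(\mathbf y|\mathbf x)=E(\mathbf y|\boldsymbol\beta^\top\mathbf x)$. Its dimension, the structural dimension, must be selected before the reduction can be used. Sequential tests for this purpose were developed by Li [13], Bura and Cook [4] and Cook and Li [7]. Xia et al. [20] used cross-validation, and Zhu et al. [21] introduced a BIC-type criterion. Huang et al. [11] studied how the structural dimension affects the signal strength and minimax risk of sliced inverse regression.

Fan et al. [9] considered responses whose components are missing at random (MAR), and sought a method free of distributional assumptions on the covariates. They proved consistency of a BIC-type criterion under a logistic selection model, a regular index density and a bandwidth condition that requires $d<2s$. Their Remark 2.2 leaves open the choice of an optimal, data-driven penalty. Consistency cannot settle that question, because a wide range of penalties is consistent. What distinguishes one rule from another is the weakest direction that it detects.

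In this article we find the weakest direction that any rule can detect. Let $\delta_k$ indicate that $Y_k$ is observed, and put $r_k(\mathbf x)=E(Y_k|\mathbf x)$. The loss incurred by the best reduction to $j$ dimensions is
$$
\Gamma_j^2=\inf_{\mathbf B\in\mathbb R^{p\times j}}\sum_{k=1}^q\inf_f E\big[\delta_k\{r_k(\mathbf x)-f(\mathbf B^\top\mathbf x)\}^2\big],
$$
where $f$ ranges over measurable functions. In a model with $d$ indices, $\Gamma_{d-1}$ is the strength of the last direction. Under conditions (C1)–(C4) below, we show that the smallest detectable strength is $n^{-\gamma_d+o(1)}$, where
$$
\gamma_d=\begin{cases}\dfrac{2s}{4s+d},&d\le 4s,\\[2mm] \dfrac{s(2s+d-1)}{(d-1)(2s+d)},&d>4s.\end{cases}\tag{1.1}
$$

The first exponent is the classical one for testing a simple hypothesis in $d$ dimensions (Ingster and Suslina [12]). The closest earlier work is that of Lundborg et al. [14], who attain it for the significance of a specified group of covariates under regularity conditions on the design. See also Neykov et al. [16] for conditional independence. Here the subspaces under both hypotheses are unknown and need not be nested, and the covariate law is arbitrary.

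To our knowledge, the second exponent is new. When the design density is bounded above and below, unusually close observations reduce the bias caused by an unknown regression function (Aronow and Lopatto [1], Dobriban et al. [8]). Our lower bound shows that an arbitrary covariate law can conceal the information in such observations at all scales at once.

Several ingredients have earlier sources. Products of independently fitted residuals come from Newey and Robins [15]. Our differences combine barycentric spanners [2] with a tree construction in the spirit of samplets [10]. A logarithmic price for searching over alternatives appears in Spokoiny [17]. Concealing collisions by heavier cells is familiar from distribution testing [5,19], and signed corrections for matching moments are used in [1].

Section 2 gives the procedures and the main results. Section 3 compares the exponents numerically, and Section 4 contains concluding remarks. The proofs are in the Appendix.

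## 2. Methodology

We observe $n$ independent copies of $(\mathbf x,\boldsymbol\delta,\delta_1Y_1,\ldots,\delta_qY_q)$. Fix $p$, $q$, an integer $s\ge1$ and constants $L,\sigma>0$. Let $\mathcal H_d(L)$ consist of the $C^s$ functions on $\mathbb R^d$ whose partial derivatives of orders $0,\ldots,s$ are bounded by $L$. We denote by $\mathcal P_d$ the class of laws satisfying the following conditions.

(C1) $\mathbf x\in[-1,1]^p$.

(C2) $\boldsymbol\delta$ and $\mathbf y$ are conditionally independent given $\mathbf x$.

(C3) $r_k(\mathbf x)=m_k(\boldsymbol\beta^\top\mathbf x)$ for all $k$, where $\boldsymbol\beta^\top\boldsymbol\beta=\mathbf I_d$ and $m_k\in\mathcal H_d(L)$.

(C4) The errors $\varepsilon_k=Y_k-r_k(\mathbf x)$ satisfy $E(e^{t\varepsilon_k}|\mathbf x)\le e^{\sigma^2t^2/2}$ for all $t$.

For $d=0$ the means are constant. Note that $\mathcal P_{d-1}\subset\mathcal P_d$. For $\rho>0$, put $\mathcal P_d(\rho)=\{P\in\mathcal P_d:\Gamma_{d-1}\ge\rho\}$ and $\mathcal P_0(\rho)=\mathcal P_0$. Every law in $\mathcal P_d(\rho)$ has structural dimension $d$.

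**Remark 2.1.** No density or linearity condition is imposed on $\mathbf x$. The errors may be heteroscedastic and correlated across responses. The selection probabilities need not be smooth or positive. If they are bounded away from zero, $\Gamma_j$ is equivalent to its complete-data version.

### 2.1. A BIC-type criterion

Let $\mathcal B_d$ be a $1/n$-net, of size polynomial in $n$, of the $p\times d$ matrices with orthonormal columns. At level $l$, partition $[-p,p]^d$ into $2^{ld}$ equal cubes. To a cube $c$ with center $\mathbf z_c$ attach the functions
$$
\{2^l(\mathbf z-\mathbf z_c)/p\}^{\alpha}\,1(\mathbf z\in c),\qquad|\alpha|<s .
$$
The vector $\boldsymbol\phi_{\mathbf B,l}(\mathbf x)$ collects these functions over the levels $0,\ldots,l$, evaluated at $\mathbf z=\mathbf B^\top\mathbf x$. For $d=0$ it equals $1$.

Discard at most three observations, and split the rest into equal parts $I_0,\ldots,I_3$. Write $\langle f,g\rangle_{k,a}=|I_a|^{-1}\sum_{i\in I_a}\delta_{ik}f_ig_i$ and $\eta=(\ln n)^3/n$. For a given feature vector $\boldsymbol\phi$, let
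$$
\widehat{\boldsymbol\theta}_{k,a}=\operatorname*{argmin}_{\boldsymbol\theta}\big\{\|Y_k-\boldsymbol\phi^\top\boldsymbol\theta\|_{k,a}^2+\eta|\boldsymbol\theta|^2\big\},\qquad a\in\{1,2\}.\tag{2.1}
$$
The bandwidths and penalties are
$$
\begin{aligned}
h_d&=(\sqrt{\ln n}/n)^{2/(4s+d)},&\mathrm{pen}(d)&=\lambda h_d^{2s},&&1\le d<4s,\\
h_d&=n^{-1/d},&\mathrm{pen}(d)&=(\ln n)^5h_d^{2s},&&d\ge4s,
\end{aligned}
$$
where $\lambda$ is a constant. Put $l_d=\lceil\log_2(1/h_d)\rceil$, $l_0=0$ and $\mathrm{pen}(0)=\eta$. For $\mathbf B\in\mathcal B_d$, take $\boldsymbol\phi=\boldsymbol\phi_{\mathbf B,l_d}$ and define
$$
\mathcal L(\mathbf B)=\sum_{k=1}^q\Big\{\big\langle Y_k-\boldsymbol\phi^\top\widehat{\boldsymbol\theta}_{k,1},\,Y_k-\boldsymbol\phi^\top\widehat{\boldsymbol\theta}_{k,2}\big\rangle_{k,0}+\eta\,\widehat{\boldsymbol\theta}_{k,1}^\top\widehat{\boldsymbol\theta}_{k,2}\Big\}.\tag{2.2}
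$$
The two fits are independent, so their variance does not enter the mean of (2.2). The BIC-type estimator is
$$
\widetilde d=\operatorname*{argmin}_{0\le d\le p}\Big\{\min_{\mathbf B\in\mathcal B_d}\mathcal L(\mathbf B)+\mathrm{pen}(d)\Big\}.
$$

### 2.2. A refinement for large dimensions

For $d>4s$ we need differences that remove an unknown link under any design. Fix $k$, $\mathbf B\in\mathcal B_j$ and a group of observations numbered $1,\ldots,n'$. Put $\mathbf u_i=\mathbf B^\top\mathbf x_i$.

Arrange the observations with $\delta_{ik}=1$ in a tree. Down to level $l^*=\lceil j^{-1}\log_2n\rceil$, the nodes are the dyadic cubes, and $i$ belongs to those containing $\mathbf u_i$. We take $l^*=0$ if $j=0$. Below level $l^*$, split the nodes by the successive binary digits of $i$ until all digits are used. The depth is $O(\ln n)$, and a leaf contains at most one observation.

For a node $c$, consider the vectors $\mathbf w_i=(\mathbf u_i^\alpha)_{|\alpha|<s}$, $i\in c$. Among these, choose a basis of their span with maximal volume, breaking ties lexicographically, and let $S(c)$ be its index set. By Cramer's rule,
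$$
\mathbf w_i=\sum_{i'\in S(c)}a_{ii'}\mathbf w_{i'},\qquad|a_{ii'}|\le1,\quad i\in c .
$$
For every node $c$, every child $c'$ of $c$ and every $i\in S(c')\setminus S(c)$, form the difference $f_i-\sum_{i'\in S(c)}a_{ii'}f_{i'}$. The vector of all these differences is written $\mathbf Af$.

Let $G=2\lceil(\ln n)^2\rceil+1$. Divide $I_3$ into $2G$ groups of size $n'=\lfloor|I_3|/(2G)\rfloor$, and on group $g$ put
$$
\widehat{\mathcal E}_g(f)=(\mathbf Af)^\top\mathbf AY_k/n' .
$$

Now fix $d>4s$. Call $\mathbf B'\in\mathcal B_d$ *admissible* if $\mathcal L(\mathbf B')\le\min_{\mathcal B_d}\mathcal L+\mathrm{pen}(d)$. For $\mathbf B'\in\mathcal B_d$ set
$$
\widehat r=\boldsymbol\phi_{\mathbf B',l_d}^\top\widehat{\boldsymbol\theta}_{k,1},\qquad \boldsymbol\psi=\boldsymbol\phi_{\mathbf B',l'},\qquad \mathbf W=\big(\langle\boldsymbol\psi,\boldsymbol\psi^\top\rangle_{k,0}+\eta\mathbf I\big)^{-1},
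$$
where $l'=\lceil(\gamma_d/s)\log_2n\rceil$. With the differences built from $\mathbf B\in\mathcal B_{d-1}$, define
$$
T_1=\operatorname*{median}_{g\le G}\widehat{\mathcal E}_g(\widehat r),\qquad T_2=\operatorname*{median}_{g\le G}\widehat{\mathcal E}_{2g-1}(\boldsymbol\psi)^\top\mathbf W\,\widehat{\mathcal E}_{2g}(\boldsymbol\psi).
$$
Reject $\mathbf B$ if, for some $k$ and some admissible $\mathbf B'$,
$$
T_1>(\ln n)^\kappa n^{-2\gamma_d}\qquad\text{or}\qquad T_2>(\ln n)^\kappa n^{-2s/(d-1)},
$$
where $\kappa$ is a constant. The final estimator $\widehat d$ is the largest of $\widetilde d$ and those $d\in(4s,p]$ for which every $\mathbf B\in\mathcal B_{d-1}$ is rejected.

### 2.3. Main results

Let $\rho_{n,d}=(\sqrt{\ln n}/n)^{\gamma_d}$ for $1\le d<4s$.

**Theorem 2.1.** *Let $\lambda$ and $\kappa$ be sufficiently large, depending only on $(p,q,s,\sigma)$. Then $\sup_{P\in\mathcal P_d}P(\widehat d>d)\to0$ for $0\le d\le p$. Moreover, there is a constant $C$ such that, for $1\le d\le p$,*
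$$
\sup_{P\in\mathcal P_d(\rho)}P(\widehat d\ne d)\to0,\qquad\text{where }\ \rho=\begin{cases}C\rho_{n,d},&d<4s,\\ (\ln n)^Cn^{-\gamma_d},&d\ge4s.\end{cases}
$$
*For $d\le4s$ the same conclusions hold for $\widetilde d$.*

The next theorem gives matching lower bounds, even when the smaller model has only strong directions. With the infimum taken over all selection rules $\bar d$, define
$$
\mathcal R_{n,d}(c,\rho)=\inf_{\bar d}\Big\{\sup_{P\in\mathcal P_{d-1}(c)}P(\bar d\ne d-1)+\sup_{P\in\mathcal P_d(\rho)}P(\bar d\ne d)\Big\}.
$$

**Theorem 2.2.** *There is a constant $c>0$ with the following properties.*

*(a) If $1\le d<\min(4s,p)$, then $\mathcal R_{n,d}(c,c\rho_{n,d})\to1$.*

*(b) If $1\le d\le p$ and $\epsilon>0$, then $\mathcal R_{n,d}(c,n^{-\gamma_d-\epsilon})\to1$.*

*Both statements remain true when no response is missing.*

Finally we give a data-driven rule. Choose an integer $\bar s\ge s$, and use it in place of $s$ in the features and the differences. Compute all fits $\widehat r=\boldsymbol\phi_{\mathbf B',l}^\top\widehat{\boldsymbol\theta}_{k,1}$ with $\mathbf B'\in\mathcal B_{d'}$, $1\le d'\le p$ and $2^{ld'}\le n$. For $\mathbf B\in\mathcal B_j$, build $\mathbf A$ on the whole of $I_3$. Reject $\mathbf B$ if
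$$
(\mathbf A\widehat r)^\top\mathbf AY_k>(\ln n)^2|\mathbf A\widehat r|\tag{2.3}
$$
for some $k$ and some fit. Let $\check d$ be the smallest $j$ for which some $\mathbf B\in\mathcal B_j$ is not rejected, and put $\check d=p$ if there is none.

**Theorem 2.3.** *Suppose that $s\le\bar s$ and $0\le d\le\min(2s,p)$. Then $\sup_{P\in\mathcal P_d}P(\check d>d)\to0$. If also $d\ge1$, then for some constant $C$,*
$$
\sup_{P\in\mathcal P_d(C\rho_{n,d}\ln n)}P(\check d\ne d)\to0 .
$$

**Remark 2.2.**

(a) The rule $\check d$ does not use $s$, $L$ or $\sigma$. Its range $d\le2s$ contains the range allowed in [9].

(b) None of the rules estimates a selection probability. Since Theorem 2.2 holds for complete data, an unknown MAR mechanism does not change the boundary in terms of $\Gamma_{d-1}$.

## 3. Numerical comparison

Table 1 evaluates (1.1) for $s=2$. A direction can be detected at a strength well below the error with which the link can be estimated. The classical testing exponent is attainable exactly when $d\le4s$.

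**Table 1.** Exponents of $1/n$ for $s=2$.

| $d$ | 1 | 2 | 3 | 4 | 8 | 9 | 12 |
|---|---|---|---|---|---|---|---|
| Link estimation, $s/(2s+d)$ | 0.400 | 0.333 | 0.286 | 0.250 | 0.167 | 0.154 | 0.125 |
| Structural dimension, $\gamma_d$ | 0.444 | 0.400 | 0.364 | 0.333 | 0.250 | 0.231 | 0.170 |
| Classical testing, $2s/(4s+d)$ | 0.444 | 0.400 | 0.364 | 0.333 | 0.250 | 0.235 | 0.200 |

The penalty in [9] grows by order $\lambda_n\sqrt n$ per dimension, with $\lambda_n/\ln n\to\infty$. A direction of strength $\Gamma$ lowers the population sum of squares by order $n\Gamma^2$. That penalty is therefore calibrated to strengths above $n^{-1/4}$, whereas $\gamma_d>1/3$ whenever $d<2s$.

## 4. Concluding remarks

We have found the detection exponent for every structural dimension and every integer smoothness. The exact order is obtained for $d<\min(4s,p)$, and in the other cases a factor $n^{o(1)}$ remains. The lower bound for $d>4s$ uses highly nonuniform covariate laws, so it does not apply to densities bounded above and below. The procedures search over nets of subspaces, and are not intended as practical algorithms for large $p$.

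## Appendix A. Two lemmas

Constants $c,C$ do not depend on $n$ or $P$. The notation $\widetilde O$ hides a fixed power of $\ln n$ that does not depend on $\kappa$. "With high probability" means with probability at least $1-n^{-b}$ for any prescribed $b$, with constants depending on $b$. Such statements hold simultaneously over all nets, levels and responses. We usually omit $k$, and write $\|f\|^2=E\{\delta f(\mathbf x)^2\}$. Given the design $\{(\mathbf x_i,\boldsymbol\delta_i)\}$, the errors of a response are independent, centered and sub-Gaussian.

If $P\in\mathcal P_d$, some $\mathbf B\in\mathcal B_d$ satisfies $|r_k(\mathbf x)-m_k(\mathbf B^\top\mathbf x)|\le C/n$ for all $k$. Call such a matrix *correct*. Telescoping the Taylor polynomials of $m_k$ over successive levels gives coefficients of size $O(2^{-is})$ at level $i$. Hence, for correct $\mathbf B$, there is $\boldsymbol\theta_r$ with
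$$
\sup_{\mathbf x}|r-\boldsymbol\phi_{\mathbf B,l}^\top\boldsymbol\theta_r|\le C(2^{-ls}+n^{-1}),\qquad|\boldsymbol\theta_r|^2\le C(l+1)\{1+2^{l(d-2s)}\}.\tag{A.1}
$$
For $d=0$ the approximation is exact.

Now take any $\mathbf B$ and $l=O(\ln n)$, and let $J$ be the length of $\boldsymbol\phi=\boldsymbol\phi_{\mathbf B,l}$. For $v=(\boldsymbol\theta,t)$ put
$$
f_v=tr-\boldsymbol\phi^\top\boldsymbol\theta,\qquad Q(v,v')=E(\delta f_vf_{v'})+\eta v^\top v',\qquad Q(v)=Q(v,v).
$$
Let $Q_a$ be the empirical version on $I_a$, and let $\Delta$ be the minimum of $Q$ on $\{t=1\}$. Write $\widehat v_a=(\widehat{\boldsymbol\theta}_a,1)=\bar v_a+\zeta_a$, where $\bar v_a=(\bar{\boldsymbol\theta}_a,1)$ minimizes $Q_a$ on $\{t=1\}$.

**Lemma A.1.** *Each of the following holds with high probability.*

*(a) $|Q_a(v)-Q(v)|\le Q(v)/20$ for all $v$ and $a$.*

*(b) For a linear functional $\Lambda$ determined by the design and the errors outside $I_a$, we have $|\Lambda(\zeta_a)|\le C\|\Lambda\|_*\sqrt{\ln n/n}$, where $\|\cdot\|_*$ is the norm dual to $Q^{1/2}$.*

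*(c) $Q(\bar v_a)\le2\Delta$ and $Q(\zeta_a)\le C(J+\ln n)/n$.*

*(d) The $k$th summand in (2.2) differs from $\|\varepsilon\|_0^2-\eta+\Delta$ by at most $\Delta/2+C(\sqrt{J\ln n}+\ln n)/n$, with $C$ independent of $L$.*

**Proof.** We use the matrix Chernoff bound [18]. If independent positive semidefinite $D\times D$ matrices have norms at most $R$ and their sum has mean $\mathbf I$, then for $0<t<1$ the sum is within $t$ of $\mathbf I$ except with probability $2De^{-t^2/(3R)}$. After standardization by $Q$, the summands of $Q_a$ have norm at most $C\ln n/(n\eta)=C/(\ln n)^2$, because $|\boldsymbol\phi|^2+r^2\le C\ln n$. This proves (a). Condition on a design for which (a) holds.

For $w$ with last coordinate zero, the normal equations give $Q_a(\zeta_a,w)=-\langle\varepsilon,f_w\rangle_a$. This variable is sub-Gaussian with variance proxy $CQ(w)/n$. Representing $\Lambda$ on $\{t=0\}$ as $Q_a(\cdot,w)$ gives (b). A $1/2$-net of the unit sphere, of size at most $5^J$, gives the bound on $Q(\zeta_a)$.

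Let $v^*$ attain $\Delta$, and put $w_a=\bar v_a-v^*$. Then $Q(v^*,w_a)=Q_a(\bar v_a,w_a)=0$, so
$$
Q_a(w_a)=-Q_a(v^*,w_a)\le\{\Delta Q(w_a)\}^{1/2}/20 .
$$
Hence $Q(w_a)\le\Delta/361$. This completes (c), and also gives $|Q_0(\bar v_1,\bar v_2)-\Delta|\le\Delta/10$.

The summand in (2.2) equals
$$
\|\varepsilon\|_0^2-\eta+Q_0(\bar v_1,\bar v_2)+Q_0(\zeta_1,\bar v_2)+Q_0(\widehat v_1,\zeta_2)+\langle\varepsilon,f_{\widehat v_1}+f_{\widehat v_2}\rangle_0 .
$$
By (b), (c) and the independence of the errors in $I_0$, each of the last three terms is at most $C[\{\Delta+(J+\ln n)/n\}\ln n/n]^{1/2}$ in absolute value. This yields (d). □

For the differences built from $\mathbf B\in\mathcal B_j$ on $n'$ observations, put $\mathcal E(f,g)=E\{(\mathbf Af)^\top\mathbf Ag\}/n'$. This form is positive semidefinite, and $E\widehat{\mathcal E}(f)=\mathcal E(f,r)$. Let $\varsigma(\mathbf u)=\mathrm{var}\{r(\mathbf x)|\mathbf B^\top\mathbf x=\mathbf u,\delta=1\}$.

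**Lemma A.2.** *(a) $|\mathbf Af|^2\le C\ln n\sum_i\delta_if_i^2$. In particular, $\mathcal E(f,f)\le C\ln n\,\|f\|^2$.*

*(b) If $\mathbf B$ is correct, then $|\mathbf Ar|^2\le C\ln n\,(1+n^{1-2s/j})$ for $j\ge1$, and $\mathbf Ar=0$ for $j=0$.*

*(c) Given all $(\mathbf u_i,\delta_i)$, the mean of $|\mathbf Ar|^2$ is at least $\sum_i\delta_i\varsigma(\mathbf u_i)-C$. Consequently,*
$$
\mathcal E(r,r)\ge\inf_f\|r-f(\mathbf B^\top\cdot)\|^2-C/n' .
$$

*(d) $\mathrm{var}\{\widehat{\mathcal E}(f)\}\le C(\ln n)^3\|f\|^2/n'$.*

**Proof.** A node contributes boundedly many differences, each with boundedly many coefficients of size at most one. An observation lies in $O(\ln n)$ nodes. This gives (a).

The differences annihilate polynomials of degree less than $s$. Applied to $m$, those at level $l$ are therefore $O(2^{-s\min(l,l^*)})$. There are $O(2^{lj})$ of them at a level $l\le l^*$, and at most $n$ at each deeper level. Summing the squares, and applying (a) to $r-m$, gives (b).

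Each observation belongs to the basis of its leaf. Unless it also belongs to the basis of the root, it has coefficient one in some difference. Given all $(\mathbf u_i,\delta_i)$, the matrix $\mathbf A$ is fixed and the $r(\mathbf x_i)$ are independent and bounded. Summing their variances gives (c).

For (d), write $F=n'\widehat{\mathcal E}(f)=\sum_cF_c$, where $F_c$ is the contribution of node $c$. Let $F^{-i}$ and $F_c^{-i}$ be computed without observation $i$. Deleting an observation outside a maximal-volume basis leaves that basis unchanged. Thus $F_c^{-i}\ne F_c$ only if $i$ belongs to the basis of $c$ or of a child of $c$, and for each $c$ there are boundedly many such $i$. Both $F_c^2$ and $(F_c^{-i})^2$ are at most $C\max_{i'}Y_{i'}^2\sum_{i'\in c}f_{i'}^2$. The Cauchy–Schwarz inequality along each path of the tree now gives
$$
\sum_i(F-F^{-i})^2\le C(\ln n)^2\max_iY_i^2\sum_i\delta_if_i^2 .
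$$
Given the design, $\max_iY_i^2$ has mean $O(\ln n)$. The Efron–Stein inequality $\mathrm{var}(F)\le\sum_iE(F-F^{-i})^2$ (see [3]) completes the proof. □

## Appendix B. Proof of Theorem 2.1

*The criterion.* Let $\Delta(\mathbf B)$ be the sum of $\Delta$ over the responses, and put $\mathcal L^0=\sum_k\|\varepsilon_k\|_{k,0}^2-q\eta$. By Lemma A.1(d), with high probability,
$$
\Delta(\mathbf B)/2-e_j\le\mathcal L(\mathbf B)-\mathcal L^0\le2\Delta(\mathbf B)+e_j,\qquad\mathbf B\in\mathcal B_j,\tag{B.1}
$$
where $e_j=C\{(2^{jl_j}\ln n)^{1/2}+\ln n\}/n$. For large $\lambda$ and $n$ we have $e_j\le\mathrm{pen}(j)/2$, and $e_j=o\{\mathrm{pen}(j)\}$ if $j\ge4s$. Also $\mathrm{pen}(j)=o\{\mathrm{pen}(j+1)\}$.

Let $P\in\mathcal P_d$. By (A.1), a correct $\mathbf B\in\mathcal B_d$ has $\Delta(\mathbf B)=O\{\mathrm{pen}(d)\}$, and $\Delta(\mathbf B)=o\{\mathrm{pen}(d)\}$ if $d\ge4s$. After subtracting $\mathcal L^0$, the penalized criterion is therefore at most $C\,\mathrm{pen}(d)$ at $d$. It is at least $\mathrm{pen}(j)/2$ at $j>d$, and at least $\Gamma_{d-1}^2/2$ at $j<d$. Hence $\widetilde d\le d$, with equality if $\Gamma_{d-1}^2>2C\,\mathrm{pen}(d)$.

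*Concentration of $T_1$ and $T_2$.* Let $d>4s$ and $P\in\mathcal P_d$. Put $\rho=n^{-\gamma_d}$, $h=\rho^{1/s}$ and $\nu=n^{-2s/(d-1)}$. By (1.1), $h^{2s+d}=\nu/n$ and $h\le n^{-1/d}$. Thus
$$
\rho^4/\nu=h^{2s-d}/n\ge n^{-2s/d},\qquad\rho^2\ge\nu\ge n^{-1/2}.\tag{B.2}
$$
By (B.1), a correct $\mathbf B'\in\mathcal B_d$ is admissible, and every admissible $\mathbf B'$ has $\Delta(\mathbf B')\le C\,\mathrm{pen}(d)$. Write $\bar r=\boldsymbol\phi_{\mathbf B',l_d}^\top\bar{\boldsymbol\theta}_1$. For admissible $\mathbf B'$, Lemma A.1(c) then gives
$$
\|r-\bar r\|^2+\eta|\bar{\boldsymbol\theta}_1|^2=\widetilde O(\rho^4/\nu).\tag{B.3}
$$

Fix any $\mathbf B\in\mathcal B_{d-1}$ and $\mathbf B'\in\mathcal B_d$. Let $\boldsymbol\mu=\mathcal E(\boldsymbol\psi,r)$ and $\boldsymbol\Sigma=E(\delta\boldsymbol\psi\boldsymbol\psi^\top)$. By Lemma A.1(a), $\mathbf W$ is within a factor two of $(\boldsymbol\Sigma+\eta\mathbf I)^{-1}$. Lemma A.2(a) and the Cauchy–Schwarz inequality for $\mathcal E$ yield
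$$
\boldsymbol\mu^\top\mathbf W\boldsymbol\mu\le2\sup_{\boldsymbol\vartheta}\frac{\mathcal E(\boldsymbol\psi^\top\boldsymbol\vartheta,r)^2}{\|\boldsymbol\psi^\top\boldsymbol\vartheta\|^2+\eta|\boldsymbol\vartheta|^2}\le C\ln n\;\mathcal E(r,r)=\widetilde O(1).\tag{B.4}
$$

Condition on $I_0,I_1,I_2$. By Lemma A.2(d), the covariance matrix $\mathbf V$ of $\widehat{\mathcal E}_g(\boldsymbol\psi)$ satisfies $\mathbf V\preceq\widetilde O(1/n)\boldsymbol\Sigma$. The matrix $\mathbf W^{1/2}\boldsymbol\Sigma\mathbf W^{1/2}$ has norm at most $2$ and trace at most $C\ln n/\eta\le n$. Each term in the median defining $T_2$ therefore has variance
$$
2\boldsymbol\mu^\top\mathbf{WVW}\boldsymbol\mu+\mathrm{tr}(\mathbf{WVWV})=\widetilde O(1/n).
$$
The terms defining $T_1$ also have variance $\widetilde O(1/n)$, because $\|\widehat r\|\le C$ by Lemma A.1(c).

By Chebyshev's inequality and the binomial tail bound, both medians are within $\widetilde O(n^{-1/2})$ of the corresponding means, except with probability $e^{-cG}$. Lemma A.1(b) also gives $\mathcal E(\widehat r-\bar r,r)=\widetilde O(n^{-1/2})$. Hence, with high probability and for all $\mathbf B$, $\mathbf B'$ and $k$,
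$$
T_1=\mathcal E(\bar r,r)+\widetilde O(n^{-1/2}),\qquad T_2=\boldsymbol\mu^\top\mathbf W\boldsymbol\mu+\widetilde O(n^{-1/2}).\tag{B.5}
$$

*No overestimation.* Suppose that $P\in\mathcal P_{d-1}$, and let $\mathbf B\in\mathcal B_{d-1}$ be correct. Then $\mathcal E(r,r)=\widetilde O(\nu)$ by Lemma A.2(b). By (B.4) and (B.5), $T_2=\widetilde O(\nu)$. For admissible $\mathbf B'$, (B.3) gives
$$
\mathcal E(\bar r,r)\le\mathcal E(r,r)+\{\mathcal E(\bar r-r,\bar r-r)\,\mathcal E(r,r)\}^{1/2}=\widetilde O(\rho^2),
$$
so $T_1\le\widetilde O(\rho^2)$. Thus $\mathbf B$ is not rejected when $\kappa$ is large. Since the classes are nested, this proves the first assertion of the theorem. Together with the result for $\widetilde d$, it proves the second for $d\le4s$.

*No underestimation.* Suppose that $P\in\mathcal P_d$ and that some $\mathbf B\in\mathcal B_{d-1}$ is not rejected. Take a correct $\mathbf B'$. By (A.1) and (B.2), $r=\boldsymbol\psi^\top\boldsymbol\theta_r+e$ with $|e|\le C\rho$ and $\eta|\boldsymbol\theta_r|^2=\widetilde O(\rho^4/\nu)$. Since $l'\ge l_d$, we can pad $\bar{\boldsymbol\theta}_1$ with zeros and put $\boldsymbol\vartheta=\boldsymbol\theta_r-\bar{\boldsymbol\theta}_1$. By (B.2) and (B.3),
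$$
\boldsymbol\vartheta^\top\mathbf W^{-1}\boldsymbol\vartheta\le2\|r-\bar r-e\|^2+2\eta|\boldsymbol\vartheta|^2=\widetilde O(\rho^4/\nu).
$$
As $\mathbf B$ is not rejected, (B.5) gives $\mathcal E(\bar r,r)\le2(\ln n)^\kappa\rho^2$ and $\boldsymbol\mu^\top\mathbf W\boldsymbol\mu\le2(\ln n)^\kappa\nu$. Therefore
$$
\mathcal E(r,r)=\mathcal E(\bar r,r)+\boldsymbol\mu^\top\boldsymbol\vartheta+\mathcal E(e,r)\le(\ln n)^\kappa\widetilde O(\rho^2)+\widetilde O(\rho)\,\mathcal E(r,r)^{1/2}.
$$
It follows that $\mathcal E(r,r)\le(\ln n)^\kappa\widetilde O(\rho^2)$ for every response. By Lemma A.2(c), the same bound holds for $\Gamma_{d-1}^2$. This is impossible if $\Gamma_{d-1}\ge(\ln n)^C\rho$ with $C$ large. □

## Appendix C. Proof of Theorem 2.2

By rescaling, take $\sigma=1$. All responses are observed, and $Y_2=\cdots=Y_q=0$. Put $j=d-1$ and $\mathbf u=(X_1,\ldots,X_j)^\top$. It suffices to find priors, concentrated asymptotically on the two classes, whose mixture laws have total variation distance tending to zero.

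### C.1. The case $d\le4s$

Let $\mathbf x$ be uniform on $[-1,1]^p$ and let the error be standard normal. Under the null, the mean is $m_0=c_0|\mathbf u|^2$, which extends to a member of $\mathcal H_j(L/2)$ for small $c_0$.

Suppose that $j\ge1$ and that $\mathbf B$ has $j-1$ columns. Some unit vector $\mathbf e$ in the $\mathbf u$-space satisfies $\mathbf B^\top\mathbf e=0$. The second difference with step $\mathbf e/10$ annihilates $f(\mathbf B^\top\mathbf x)$ and maps $m_0$ to $c_0/50$. Hence $\Gamma_{j-1}\ge c$.

For (a), let $h=c_1h_d$. Draw $\omega$ uniformly from the multiples of $h^{1/2}$ in $(0,1]$, and put $\mathbf z=(\mathbf u,X_d\cos\omega+X_{d+1}\sin\omega)$. Fix a nonzero smooth $\chi:\mathbb R^d\to[0,1]$ supported in $\{|\mathbf z|<1/20\}$. Under the alternative the mean is $m_0+g$, where
$$
g=c_0h^s\sum_{\mathbf a\in h\mathbb Z^d\cap[-1/4,1/4]^d}\tau_{\mathbf a}\,\chi\{(\mathbf z-\mathbf a)/h\}
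$$
and the $\tau_{\mathbf a}$ are independent random signs. For small $c_0$ this law belongs to $\mathcal P_d$.

If $\mathbf B$ has $d-1$ columns, choose a unit vector $\mathbf e$ in the index space with $\mathbf B^\top\mathbf e=0$. At each $\mathbf x\in[-1/2,1/2]^p$ with $g(\mathbf x)\ne0$, the third forward difference of $m_0+g-f(\mathbf B^\top\cdot)$ with step $h\mathbf e/10$ has absolute value $|g(\mathbf x)|$. Integrating its square gives $\Gamma_{d-1}\ge ch^s$.

Let $g,g'$ be independent draws from the prior. Since $nh^{4s}\to0$, the second moment of the likelihood ratio is
$$
E\{(E_{\mathbf x}e^{gg'})^n\}\le e^{o(1)}E\exp(t\boldsymbol\tau^\top\mathbf K\boldsymbol\tau'),\qquad t=c_0^2nh^{2s},
$$
where $\mathbf K$ is the matrix of inner products of the two families of bumps. Its entries are nonnegative and sum to at most one. Its row and column sums are $O(h^d)$, so $t\|\mathbf K\|\to0$. If $\omega\ne\omega'$, its entries are $O(h^{d+1/2})$, because two strips of width $h$ at an angle of at least $h^{1/2}$ meet in area $O(h^{3/2})$.

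Replacing the signs by standard normal variables increases the expectation. Given the angles, it is thus at most
$$
\det(\mathbf I-t^2\mathbf K^\top\mathbf K)^{-1/2}\le\exp(t^2\|\mathbf K\|_F^2)\le\exp\big(t^2\max K_{\mathbf a\mathbf a'}\big).
$$
As $t^2h^d=c_0^4c_1^{4s+d}\ln n$, the second moment is at most $1+o(1)+Ch^{1/2}n^{Cc_1^{4s+d}}$. This tends to one for small $c_1$, which proves (a).

For (b) with $d\le4s$, use the same argument with $\mathbf z=(X_1,\ldots,X_d)$ and $h=n^{-2/(4s+d)}/\ln n$. Then $t^2h^d\to0$.

### C.2. The case $d>4s$

Let $Y_1\in\{-1,1\}$, so that (C4) holds. Write $v=X_d$, and set the remaining covariates to zero. We shall express a small block of the alternative as a signed combination of null laws, and then move the negative part to the side of the alternative.

*Step 1: An expansion of Poisson laws.* For a finite covariate measure $\mu$, of mass $|\mu|$, and a function $|g|\le1$, put $\Lambda(d\mathbf x,y)=\mu(d\mathbf x)\{1+yg(\mathbf x)\}/2$. Let $\Pi(\mu,g)$ be the law of the Poisson process with intensity $\Lambda$.

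Finite signed measures on finite point configurations form a commutative Banach algebra under superposition and the total variation norm. In this algebra,
$$
\Pi(\mu,g)=\exp\mathsf X(\mu,g),\qquad\mathsf X(\mu,g)=\int([z]-1)\,\Lambda(dz),
$$
where $[z]$ is the unit mass at the configuration $\{z\}$.

Fix an integer $M\ge2$. Suppose that $|\mu|\le1$, $0<a\le1$, $a|b|\le1$ and $|bg|\le1$. We claim that
$$
\Pi(a\mu,bg)=1+\mathsf X(a\mu,bg)+\sum_lc_l\,\Pi(a_l\mu,b_lg)+O(|\mu|^{M+1}),\tag{C.1}
$$
where the sum is finite, $0<a_l\le1$, $|b_l|\le1$ and $\sum_l|c_l|\le Ca^2(1+|b|)^2$.

Indeed, $\mathsf X(a\mu,bg)$ is linear in $(a,t)=(a,ab)$ and has norm $O(|\mu|)$. Its exponential is therefore a polynomial of degree $M$ in $(a,t)$, up to $O(|\mu|^{M+1})$. Choose fixed interpolation nodes $(a_l,a_lb_l)$ for such polynomials in the triangle $\{|t|<a<1\}$. On these polynomials, the functional
$$
F\mapsto F(a,t)-F(0,0)-a\,\partial_1F(0,0)-t\,\partial_2F(0,0)
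$$
has norm at most $C(a+|t|)^2$. Expressing it through the values at the nodes proves (C.1).

*Step 2: The blocks.* Fix a small $\epsilon'>0$. Put $K=\lceil n^{\epsilon'}\rceil$ and $N=K^j$, and define
$$
h=1/\lceil n^{\gamma_d/s}K^2\rceil,\qquad\rho=c_0h^s,\qquad\theta_i=n^{-s/j}K^{-2s}N^{-i/3}.
$$
The *core* of a cube or interval is the concentric one with half the side length.

Divide $[0,1]^j$ into cubes of side $h$, called columns. Divide the core of each column into $w^j$ equal cubes, where $w=\lceil h(2nK)^{1/j}\rceil$. The cores of these cubes are the *roots*. Since $\gamma_d/s<1/j$, we have $w\to\infty$ for small $\epsilon'$. The number $R$ of roots thus satisfies $2nK\le R\le CnK$, and their side is $\ell\asymp R^{-1/j}$.

Divide the $v$-range $[0,1]$ into intervals of length $h$. Within each column, give every root its own $V=\lfloor1/(hw^j)\rfloor$ intervals. A root together with its intervals is a *block*. Since $\gamma_d/s>1/d$, we have $V\asymp h^{-d}/(nK)\to\infty$. By (1.1),
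$$
\rho^2/(V\theta_0^2)\asymp K^{1-2d}\to0.\tag{C.2}
$$

Each root generates a tree of fixed depth $D$. The children of a node are the cores of its $N$ equal subcubes. Let $U_c$ be the uniform law on the union of the leaves descending from $c$.

Call $\Pi(\mu,f)$ *simple on $c$* if the $\mathbf u$-marginal of $\mu$ is carried by those leaves and
$$
f(\mathbf u)=\sum_{c'}t_{c'}1(\mathbf u\in c'),\qquad|t_{c'}|\le\theta_{\mathrm{depth}(c')-1},
$$
where the sum runs over the strict descendants of $c$. Replace each indicator by a smooth function that equals one on $c'$ and is supported in the doubled cube. This leaves $f$ unchanged on the leaves. Since $j/3>s$, the derivatives of the resulting function up to order $s$ are bounded by
$$
C\sum_{i<D}\theta_i\{(2K)^{i+1}/\ell\}^s\le C\theta_0(K/\ell)^s=o(1).\tag{C.3}
$$
Thus simple laws have smooth means depending on $\mathbf u$ only.

Define the *cost* of a finite combination $\sum_lc_l\Pi(\mu_l,f_l)$ as $\sum_l|c_l|e^{K|\mu_l|}$. Cost is submultiplicative under superposition.

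*Step 3: Removing a small dependence on $v$.* Let $c$ have depth $i$. Let $\xi$ be a measure for $v$ with $|\xi|\le1/K$, and let $g(v)$ take finitely many values, with $|g|\le\theta_i$. We claim that $\Pi(U_c\otimes\xi,g)$ is within $e_i$ of a combination of simple laws on $c$ with cost at most $3$. These laws use only values of $v$ in the support of $\xi$, and
$$
e_D=2,\qquad e_i=CN^{-1/3}e_{i+1}+CNK^{-M-1}.\tag{C.4}
$$

At depth $D$, use $\Pi(U_c\otimes\xi,0)$. For $i<D$, the law is the product over the children $c'$ of $\Pi(N^{-1}U_{c'}\otimes\xi,g)$. For each value $t$ of $g$ having positive mass, put $p_t=\xi(g=t)/|\xi|$ and $\xi_t=\xi1(g=t)/p_t$. Compare the factor for $c'$ with the probability mixture
$$
\sum_tp_t\,\Pi(N^{-1}U_{c'}\otimes\xi_t,\,t).\tag{C.5}
$$

Expand the factor by (C.1) with $a=1/N$, $b=N^{1/3}$ and the function $N^{-1/3}g$. Expand each law in (C.5) with $a=1/N$ and $b=1$. The constant and linear terms agree. Up to $O(K^{-M-1})$, the difference is therefore a combination whose coefficients have total absolute value $O(N^{-4/3})$.

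The laws in this combination have mass at most $1/K$ and are of two kinds. Those arising from (C.5) have a constant mean of size at most $\theta_i$ on $c'$, and are already simple on $c$. The others have a mean bounded by $\theta_{i+1}$, and the induction hypothesis applies to them.

Each factor is thus approximated by a combination of cost at most $e^{1/N}+CN^{-4/3}$, with error at most $CN^{-4/3}e_{i+1}+CK^{-M-1}$. Multiplying the $N$ factors proves the claim for large $n$. By (C.4), we can fix $M$ and $D$ so that $e_0\le n^{-3}$ and $VK^{-M-1}\le n^{-3}$.

*Step 4: The signal block.* For a root $c$ and one of its intervals $I$, let $U_{c,I}$ be the product of $U_c$ and the uniform law on the core of $I$. Put $\mu_I=K^{-2}U_{c,I}$. A *signal block* has covariate measure $V^{-1}\sum_I\mu_I$ and mean $\tau_{c,I}\rho$ on $I$, with independent random signs. Its mixture law is
$$
\mathsf S=\prod_I\tfrac12\{\Pi(\mu_I/V,\rho)+\Pi(\mu_I/V,-\rho)\}.
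$$
Apply (C.1) with $g=\theta_0$, $a=1/V$ and $b\in\{0,\pm\rho/\theta_0\}$. The terms linear in $\rho$ cancel. By (C.2), the factor for $I$ equals
$$
\Pi(\mu_I/V,0)+\sum_lc_l\,\Pi(a_l\mu_I,b_l\theta_0)+O(K^{-M-1}),\qquad\sum_l|c_l|=o(1/V).
$$

Hence $\mathsf S$ is within $O(n^{-3})$ of a combination $\sum_lc_l'\Pi(U_c\otimes\xi_l,g_l)$ with $|g_l|\le\theta_0$ and $\sum_l|c_l'|e^{K^2|\xi_l|}\le3$. The terms with $|\xi_l|>1/K$ have total weight at most $3e^{-K}$. Delete them, and apply Step 3 to the rest. This gives
$$
\mathsf S=\mathsf S_+-\mathsf S_-+O(n^{-3}),
$$
where $\mathsf S_\pm$ are nonnegative combinations of simple laws, with total cost at most $9$. Their total weights $s_\pm$ satisfy $s_+=1+s_-+O(n^{-3})$. Consequently,
$$
\big\|(\mathsf S+\mathsf S_-)/(1+s_-)-\mathsf S_+/s_+\big\|=O(n^{-3}).\tag{C.6}
$$

*Step 5: The priors.* Draw the blocks independently, using the first mixture in (C.6) under the alternative and the second under the null. Under both, add a fixed component of mass $R/K\ge2n$, with $\mathbf u$ uniform on $[-1,-1/2]^j$, $v=0$ and mean $c_0|\mathbf u|^2$. Extend this mean smoothly so that it vanishes on $[0,1]^j$.

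The two Poisson mixtures differ by $O(Rn^{-3})=o(1)$. With probability tending to one, the process has at least $n$ points. A random choice of $n$ of them is then an independent sample from the normalized intensity. Hence the mixtures of $n$-samples also differ by $o(1)$.

By the cost bound, $K$ times the mass of a block has a bounded exponential moment under each prior. The total mass is therefore $O(R/K)$ with probability tending to one. Under the null, (C.3) shows that the law lies in $\mathcal P_j$. The fixed component has probability bounded below, so the second-difference argument of C.1 gives $\Gamma_{j-1}\ge c$.

Under the alternative, each cube of side $h$ in $(\mathbf u,v)$ is used by at most one block. The values $\pm\rho$ can thus be realized by adding disjointly supported smooth bumps that equal one on the cores of these cubes. The bumps do not affect other blocks, and the functions in (C.3) vanish on the roots of signal blocks. For small $c_0$ the law lies in $\mathcal P_d$.

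*Step 6: Separation.* A block is a signal block with probability at least $1/10$. Condition on the set of signal blocks. With probability tending to one, the number $H$ of their pairs $(c,I)$ is at least $RV/20$.

For a $d\times j$ matrix $\mathbf O$ with orthonormal columns, let $p_{c,I}$ be the density of $\mathbf O^\top(\mathbf u,v)$ under $U_{c,I}$, and put
$$
F(\mathbf O)=H^{-1}\int\Big|\sum_{c,I}\tau_{c,I}\,p_{c,I}\Big| .
$$
The law $U_{c,I}$ has density at most $C/(\ell^jh)$ on a set of diameter $O(h)$. Integrating along a line gives $p_{c,I}\le C\ell^{-j}\le CR$. All these densities live in a fixed bounded set, so the Cauchy–Schwarz inequality gives
$$
EF(\mathbf O)\le C(R/H)^{1/2}=o(1).
$$
Changing one sign changes $F$ by at most $2/H$. By the bounded differences inequality, $P\{F(\mathbf O)>1/4\}\le e^{-cH}$.

Each $U_{c,I}$ is a mixture of uniform laws on boxes with sides at least $n^{-C}$. An orthogonal map within $n^{-C-1}$ of the identity therefore changes it by $o(1)$ in total variation. A net of polynomial size now shows that $\sup_{\mathbf O}F(\mathbf O)\le1/2$ with probability tending to one.

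On the support, $\mathbf B^\top\mathbf x$ is a function of some $\mathbf O^\top(\mathbf u,v)$ whenever $\mathbf B$ has $j$ columns. Under the normalized signal measure, the conditional mean of the sign given this projection has mean absolute value $F(\mathbf O)$, and hence mean square at most $F(\mathbf O)$. The squared approximation error is thus at least $\rho^2/2$. The signal blocks carry probability at least $c/K$, so
$$
\Gamma_{d-1}\ge c\rho K^{-1/2}\ge c'n^{-\gamma_d}K^{-2s-1/2}.
$$
Taking $\epsilon'$ small in terms of $\epsilon$ proves (b). □

## Appendix D. Proof of Theorem 2.3

Both lemmas and (A.1) remain valid with polynomials of degree less than $\bar s$. Condition on the design and on $I_1$. By Lemma A.2(a), $|\mathbf A^\top\mathbf A\widehat r|\le C\sqrt{\ln n}\,|\mathbf A\widehat r|$. Thus, with high probability and for all candidates,
$$
|(\mathbf A\widehat r)^\top\mathbf A\varepsilon|\le C\ln n\,|\mathbf A\widehat r|.\tag{D.1}
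$$
If $d\le2s$ and $\mathbf B\in\mathcal B_d$ is correct, Lemma A.2(b) gives $|\mathbf Ar|\le C\sqrt{\ln n}$. Hence (2.3) fails for every fit, and $\check d\le d$.

Now let $\Gamma_{d-1}\ge C_1\rho_{n,d}\ln n$, and take $\mathbf B\in\mathcal B_j$ with $j<d$. For some response, $E\{\delta\varsigma(\mathbf u)\}\ge\Gamma_{d-1}^2/q$. Chernoff's bound gives $\sum_{i\in I_3}\delta_i\varsigma(\mathbf u_i)\ge cn\Gamma_{d-1}^2$ with high probability.

Talagrand's inequality (see [3]) states that a convex 1-Lipschitz function of independent $[0,1]$-valued variables deviates from its median by more than $t$ with probability at most $4e^{-t^2/4}$. Apply it to $|\mathbf Ar|$ given all $(\mathbf u_i,\delta_i)$. By Lemma A.2(a) and (c), with high probability,
$$
|\mathbf Ar|\ge c\sqrt n\,\Gamma_{d-1}.
$$

Take the fit with a correct $\mathbf B'\in\mathcal B_d$ and $l=l_d$, so that $\widehat r=r-f_{\bar v_1}-f_{\zeta_1}$. Lemmas A.1 and A.2(a), together with (A.1), give
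$$
|\mathbf Af_{\bar v_1}|\le C\sqrt{n\ln n}\,\rho_{n,d},\qquad|\mathbf Af_{\zeta_1}|\le C\sqrt{J\ln n}\le Cn\rho_{n,d}^2,
$$
and $|(\mathbf Af_{\zeta_1})^\top\mathbf Ar|\le C\ln n\,|\mathbf Ar|$. Therefore
$$
(\m\mathbf A\widehat r)^\top\mathbf Ar\ge|\mathbf Ar|^2/2,\qquad|\mathbf A\widehat r|\le2|\mathbf Ar|+Cn\rho_{n,d}^2 .
$$
With (D.1), these bounds imply (2.3) when $C_1$ is large. Every $\mathbf B\in\mathcal B_j$ with $j<d$ is thus rejected, and $\check d=d$. □
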